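\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Dominance Move as a Minimum Forest: A Short Proof of the Li--Yao Theorem in Biobjective Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:}
Two solution sets of a multiobjective problem can be compared by the dominance move (DoM), the least total distance that the points of one set must travel to weakly dominate the other. Li and Yao proved that, for two objectives, a procedure that links points to their inward neighbors and merges mutual neighbors computes DoM exactly in $O(N\log N)$ time. In this paper, we give a simpler, self-contained proof. It rests on one identity: in the plane, DoM is the minimum weight of a rooted spanning forest on the given points. The inward neighbor partition is then optimal because it minimizes a sum term by term, and merging is justified by changing a single arc. The proof covers the original procedure, its running time and the necessary condition on optimal partitions, and it allows ties to be broken arbitrarily.

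\medskip
\noindent\textbf{Keywords:} multiple criteria, quality measure, dominance move, minimum arborescence

\section{Introduction}

A multiobjective optimizer returns a set of trade-off solutions, so comparing optimizers means comparing sets. Many quality measures serve this purpose \cite{Zitzler2003,Survey}. Li and Yao \cite{LiYao} introduced the dominance move $D(P,Q)$, which records how far the points of $P$ have to be moved before they weakly dominate $Q$. Evaluating it amounts to choosing the best of exponentially many ways of distributing $Q$ among the points of $P$.

The main result of \cite{LiYao} solves this problem for two objectives. Each point of $Q$ is linked to its \emph{inward neighbor}, the other point of $P\cup Q$ that can cover it most cheaply. While two points are linked to each other, they are merged. The theorem says that the final links describe an optimal partition, and that this partition is found in $O(N\log N)$ time for $N$ points.

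Although the procedure is simple, its original proof is fairly involved. The cost of a partition is attached to whole groups, whereas an inward neighbor is attached to a single point. To relate the two, the proof cuts groups apart and reassembles them in four cases, supported by several preparatory results.

In this paper, we show that the cost of a group is itself a sum over single points: it is the weight of the lightest rooted tree spanning the group. This takes a short induction, after which neither the four cases nor the preparatory results are needed.

Section 2 fixes notation and discusses earlier work. Section 3 proves the forest formulation, and Section 4 derives the Li--Yao theorem from it. Section 5 contains examples and a comparison of the two proofs, and Section 6 concludes.

\section{Preliminaries and Related Work}

\subsection{Terminology}

Both objectives are minimized. Throughout, $P$ and $Q$ are finite subsets of $\mathbb{R}^2$, $P\neq\emptyset$, and $N=|P|+|Q|$. We write $p=(p^1,p^2)$; ``left'' and ``right'' refer to the first coordinate, and ``low'' to the second. A point $p$ \emph{weakly dominates}, or \emph{covers}, a point $q$ (written $p\preceq q$) if $p^1\le q^1$ and $p^2\le q^2$. A set is \emph{nondominated} if none of its points covers another. The \emph{ideal point} $I_S$ of a nonempty set $S$ is its coordinatewise minimum, and $t_+=\max\{t,0\}$.

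The \emph{dominance move} $D(P,Q)$ is the minimum of $\sum_{p\in P}\|p-p'\|_1$ over all choices of new positions $p'$ that together cover $Q$. The cheapest way for one point $p$ to cover a set $S$ is to move to $I_{S\cup\{p\}}$, at cost
\begin{equation}
d(p,S)=\sum_{j=1}^{2}\ \max_{q\in S}\,(p^j-q^j)_+ ,\qquad d(p,\emptyset)=0.
\label{eq:d}
\end{equation}
We abbreviate $d(p,\{q\})$ to $d(p,q)$.

A \emph{partition} for $(P,Q)$ is a family $(Q_p)_{p\in P}$ of disjoint, possibly empty sets with union $Q$. Its \emph{groups} are the sets $\{p\}\cup Q_p$, and its \emph{cost} is $\sum_p d(p,Q_p)$. A move covers $Q$ exactly when, for some partition, each $p'$ covers $Q_p$. Hence $D(P,Q)$ is the least cost of a partition. A partition of this cost is called \emph{optimal}.

The pair $(P,Q)$ is \emph{reduced} if both sets are nondominated and no point of $P$ covers a point of $Q$. In particular, $P$ and $Q$ are then disjoint. If a nondominated set is listed from left to right as $q_1,\dots,q_l$, its second coordinates strictly decrease, so
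\begin{equation}
d(q_i,q_k)=
\begin{cases}
q_i^2-q_k^2 & \text{if } i<k,\\
q_i^1-q_k^1 & \text{if } i>k.
\end{cases}
\label{eq:stair}
\end{equation}

\subsection{Related Work}

Li and Yao \cite{LiYao} defined DoM, expressed it through partitions, and designed the procedure studied here. Apart from the treatment of ties, the theorems of Section 4 are theirs. Lopes, Martins and Wanner \cite{Assignment,MIP}, and later the same authors with Deb \cite{Analyzing,Fast}, developed assignment and mixed-integer models for three or more objectives. The papers \cite{Assignment,MIP,Analyzing} restate the biobjective procedure and refer to Li and Yao for its correctness. We know of no proof other than the original one.

Chu and Liu \cite{ChuLiu} and Edmonds \cite{Edmonds} found minimum arborescences by choosing a cheapest arc into every vertex and contracting cycles; see also Karp \cite{Karp}. Two ideas used below are standard in that theory: an acyclic choice of cheapest incoming arcs is optimal, and an arc can be exchanged for a cheaper one if no cycle arises. We use none of its theorems. Our contribution is Lemma~\ref{lem:tree}, which makes these ideas applicable to DoM and which we have not seen elsewhere.

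\section{The Forest Formulation}

In this section, we replace partitions by objects whose cost has one term for each point of $Q$.

\begin{definition}
Let $P$ and $Q$ be disjoint. A \emph{forest} is a map $f:Q\to P\cup Q$ whose iteration leads from every point of $Q$ to a point of $P$, its \emph{root}. We call $f(q)$ the \emph{parent} of $q$ and draw an arc $f(q)\to q$. The \emph{weight} of the forest is
\[
w(f)=\sum_{q\in Q}d(f(q),q).
\]
The forest \emph{induces} the partition that assigns every point of $Q$ to its root. If $P=\{p\}$, we call it a \emph{tree} rooted at $p$.
\end{definition}

\begin{lemma}\label{lem:tree}
Let $S\subset\mathbb{R}^2$ be finite and nondominated, and let $p\notin S$. Then $d(p,S)$ is the least weight of a tree on $S\cup\{p\}$ rooted at $p$.
\end{lemma}

\begin{proof}
The weight of a tree adds up the decreases of both coordinates along its arcs. On the path from $p$ to any $q\in S$, the decreases of coordinate $j$ total at least $(p^j-q^j)_+$. By (\ref{eq:d}), every tree therefore weighs at least $d(p,S)$.

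We construct a tree of this weight by induction on $|S|$, the empty case being trivial. Let $s$ be the rightmost point of $S$, which is also its lowest.

If $p^1\ge s^1$, take the path that starts at $p$ and visits $S$ from right to left. The first coordinate falls monotonically from $p^1$ to its minimum over $S$. The second can fall only on the first arc, by $(p^2-s^2)_+$. So the weight is $d(p,S)$.

If $p^1<s^1$, put $T=S\setminus\{s\}$ and let $r$ be a lowest point of $T\cup\{p\}$. All points of $T\cup\{p\}$ lie to the left of $s$, so
\[
d(p,S)-d(p,T)=(r^2-s^2)_+=d(r,s).
\]
Add the arc $r\to s$ to the tree constructed for $T$.
\end{proof}

Applying the lemma to each group of a partition gives the following.

\begin{corollary}\label{cor:forest}
For a reduced pair, the cost of any partition is the least weight of a forest inducing it. Consequently,
\[
D(P,Q)=\min_f w(f),
\]
and the optimal partitions are exactly those induced by forests of minimum weight.
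\end{corollary}

\section{Verifying the Calculation in the Biobjective Case}

We first recall the procedure of \cite{LiYao}, with ties permitted and with points common to $P$ and $Q$ removed from $Q$ at the outset.

\begin{definition}
Let $(P,Q)$ be reduced. An \emph{inward neighbor} of $q\in Q$ is a point $r\in(P\cup Q)\setminus\{q\}$ that minimizes $d(r,q)$. Given a choice $n(q)$ of an inward neighbor for each $q\in Q$, a \emph{circle} is a pair $a,b\in Q$ with $n(a)=b$ and $n(b)=a$.
\end{definition}

\textit{Step} 1. Delete from each set the points covered by another point of that set, and delete from $Q$ the points covered by $P$.

\textit{Step} 2. Link each $q\in Q$ to an inward neighbor $n(q)$.

\textit{Step} 3. If there is no circle, stop. Return the connected components of the links as groups, with merged points expanded into their original points.

\textit{Step} 4. Otherwise, replace a circle $a,b$ by $c=I_{\{a,b\}}$. Points that were linked to $a$ or $b$ are now linked to $c$. Link $c$ to an inward neighbor and return to Step 3.

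\medskip
Step 1 produces a reduced pair and preserves $D(P,Q)$. Indeed, a deleted $p\in P$ can hand its points $B\subseteq Q$ to a surviving $r\in P$ with $r\preceq p$, since (\ref{eq:d}) gives $d(r,A\cup B)\le d(r,A)+d(p,B)$ for every $A$. A deleted $q\in Q$ is covered by some surviving point of $P\cup Q$ and can join the group of that point at no cost. We regard the deleted points of $Q$ as restored to the output in this way.

The next theorem justifies the other steps. Its four parts correspond to Theorem 2, Corollary 3, Theorem 3 and Proposition 3 of \cite{LiYao}, in that order.

\begin{theorem}\label{thm:structure}
Let $(P,Q)$ be reduced, and choose any inward neighbor $n(q)$ for each $q\in Q$.

(a) If there is no circle, then $n$ is a forest, it induces an optimal partition, and $D(P,Q)=w(n)$.

(b) For each $q\in Q$, some optimal partition has $q$ and $n(q)$ in one group. If $q$ has only one inward neighbor, every optimal partition does.

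(c) Let $a,b$ be a circle, $c=I_{\{a,b\}}$ and $Q'=(Q\setminus\{a,b\})\cup\{c\}$. Then $(P,Q')$ is reduced and $D(P,Q')=D(P,Q)$. Replacing $c$ by $a,b$ turns every optimal partition for $(P,Q')$ into an optimal partition for $(P,Q)$.

(d) In the setting of (c), every $q\in Q\setminus\{a,b\}$ still has $n(q)$ as an inward neighbor in $P\cup Q'$, where $a$ and $b$ are read as $c$.
\end{theorem}

\begin{proof}
List $Q$ from left to right as $q_1,\dots,q_l$. By (\ref{eq:stair}), if $n(q_k)\in Q$, then $n(q_k)$ is $q_{k-1}$ or $q_{k+1}$.

(a) If $q_k$ were the leftmost point of a cycle of $n$, its predecessor and successor on the cycle would both be $q_{k+1}$, giving a circle. Thus $n$ is a forest. It minimizes each term of $w$ separately, so Corollary~\ref{cor:forest} gives the claim.

(b) Suppose that an optimal partition separates $q$ from $n(q)$, and let $f$ be a minimum forest inducing it. Change the parent of $q$ to $n(q)$. This creates no cycle, because $n(q)$ lies in another tree. It does not increase the weight, because $d(n(q),q)\le d(f(q),q)$. The new forest is therefore minimum, and it induces an optimal partition with $q$ and $n(q)$ together. Moreover, the two weights are equal, so $f(q)$ is a second inward neighbor of $q$.

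(c) We have $\{a,b\}=\{q_k,q_{k+1}\}$ for some $k$. Thus $c=(q_k^1,q_{k+1}^2)$ takes their place in both coordinate orders, and $Q'$ is nondominated. No point of $P$ covers $c$, since $c\preceq a$. Replacing $c$ by $a,b$ leaves the ideal point of its group unchanged. It is thus a cost-preserving bijection from the partitions for $(P,Q')$ to those partitions for $(P,Q)$ that keep $a$ and $b$ together. By (b), the latter include an optimal one.

(d) By (\ref{eq:stair}), $d(c,q)=\min\{d(a,q),d(b,q)\}$, and all other candidates are unchanged.
\end{proof}

By (d), merging one circle leaves the others intact, so Step 4 may equally treat all current circles in one round. We now obtain the main result.

\begin{theorem}[Li and Yao]\label{thm:main}
However ties are broken and circles are selected, Steps 1--4 return an optimal partition, and hence $D(P,Q)$. They can be carried out with $O(N\log N)$ arithmetic operations and comparisons.
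\end{theorem}

\begin{proof}
Each merge decreases $|Q|$ by one, so the procedure stops. By Theorem~\ref{thm:structure}(c) and (d), the pair stays reduced and every link leads to an inward neighbor. The last partition is optimal by (a), and it remains optimal by (c) as the merges are undone.

For the running time, Step 1 sorts the points lexicographically and sweeps through $P$ and through $P\cup Q$, keeping the first lowest point seen so far. Store $Q$ in a doubly linked list in sorted order. An inward neighbor of $q$ is found among its at most two list neighbors and a point $\pi(q)\in P$ minimizing $d(\cdot,q)$. To find $\pi(q)$, split the sorted set $P$ into three consecutive, possibly empty runs:
\[
d(p,q)=
\begin{cases}
p^2-q^2 & \text{on the initial run, where } p^1\le q^1,\\
p^1+p^2-q^1-q^2 & \text{on the middle run},\\
p^1-q^1 & \text{on the final run, where } p^2\le q^2.
\end{cases}
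\]
The candidates are the last point of the initial run, the first point of the final run, and a minimizer of $p^1+p^2$ on the middle run. Binary search and a balanced tree over $P$ storing subtree minima give them in $O(\log N)$ time. There are at most $2|Q|$ such queries.

Keep the circles on a stack. A merge redirects only links of the two adjacent points, and any new circle contains $c$, so the remaining work per merge is constant. Reading off the groups and their cost takes linear time.
\end{proof}

Li and Yao also state that Steps 2--4 need only $O(N)$ comparisons once the points are sorted. Two observations give this refinement. First, both ends of the middle run move to the right with $q$. The minima needed in Step 2 can therefore be maintained in a double-ended queue holding those points of the run whose coordinate sum is smaller than that of all later points of the run. Each point enters and leaves the queue at most once. Second, let $a,b$ be a circle with $a$ on the left. Every $p\in P$ has $p^2\ge a^2$ or $p^1\ge b^1$, since otherwise $d(p,a)<d(b,a)$. Accordingly, $d(p,c)$ equals $d(p,a)+d(a,b)$ or $d(p,b)+d(b,a)$. Both expressions are always upper bounds on $d(p,c)=d(p,\{a,b\})$, by Lemma~\ref{lem:tree}. Hence the better of $\pi(a)$ and $\pi(b)$ serves as $\pi(c)$, and a merge takes constant time.

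\section{Examples and Comparison}

\subsection{Artificial Examples}

To illustrate the forest formulation, let $P$ consist of $p_1=(5,11)$ and $p_2=(13,2)$, and let $Q$ consist of $q_1=(0,10)$, $q_2=(1,9)$, $q_3=(3,7)$ and $q_4=(12,0)$. The inward neighbors of $q_1,\dots,q_4$ are $q_2,q_1,q_2,p_2$. The circle $q_1,q_2$ merges into $(0,9)$, which forms a circle with $q_3$. These merge into $(0,7)$, whose inward neighbor is $p_1$. Thus $D(P,Q)=9+3=12$. On the original points, Lemma~\ref{lem:tree} gives the forest $p_1\to q_3\to q_2\to q_1$, $p_2\to q_4$, of weight $(6+2+1)+3=12$.

The uniqueness assumption in Theorem~\ref{thm:structure}(b), which is implicit in \cite{LiYao}, cannot be dropped. For $P=\{(0,2),(2,0)\}$ and $Q=\{(1,1)\}$, both points of $P$ are inward neighbors of $(1,1)$, and every partition separates it from one of them.

Finally, the construction in Lemma~\ref{lem:tree} requires two objectives. With three objectives, $p=(1,1,1)$ and $S=\{(0,0,2),(0,2,0)\}$ give $d(p,S)=3$, whereas every tree has weight $4$.

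\subsection{Comparison with the Original Proof}

The core of \cite{LiYao} is its Theorem 2, together with Corollary 3, which is extracted from the same proof. That proof is prepared by monotonicity and triangle-type inequalities for DoM (Proposition 1), an addition formula and subadditivity for groups (Proposition 2 and Corollary 1), and a theorem on replacing part of a partition (Theorem 1). It then distinguishes whether $q$ covers the point of $P$ in its group, and whether $n(q)$ lies in $P$ or in $Q$. The resulting four cases are settled by chains of inequalities, two of them after splitting a group into three parts.

Here, Lemma~\ref{lem:tree} and parts (a) and (b) of Theorem~\ref{thm:structure} replace all of this. When the parent of $q$ changes, the descendants of $q$ follow it automatically. There is no need to decide which part of a group to transfer or to recompute the cost of a group, and it does not matter which set contains $n(q)$. The remaining arguments, namely the exclusion of long cycles and the deductions (c) and (d), were already short and are essentially those of Li and Yao.

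\section{Conclusions}

For two objectives, the dominance move equals the minimum weight of a spanning forest rooted in $P$. This identity gives a short proof that the Li--Yao procedure is exact, with arbitrary tie-breaking, and explains why the procedure resembles the Chu--Liu/Edmonds algorithm. With three or more objectives, the first half of the proof of Lemma~\ref{lem:tree} still shows that every forest gives an upper bound on DoM, but the best such bound need not be exact.

\end{document}
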